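# Determinantal rounding for K-means-type clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Xia modelled minimum sum-of-squares clustering as a 0-1 semidefinite program (SDP), and asked how its relaxations can be rounded without the K-means heuristic. We show that a relaxed solution $Z$ can be rounded without looking at the data at all. We treat $Z$ as the kernel of a determinantal point process and sample exactly $k$ centers from it. If $0\preceq Z\preceq I$, $Ze=e$ and $\mathrm{Tr}(Z)=k$, then for every metric $d$ and every $p\ge1$, the expected sum of $p$-th powers of the distances to the sample is at most $C_p\sum_{i,j}|Z_{ij}|d_{ij}^p$. Here $C_p$ depends on $p$ alone. For entrywise nonnegative $Z$ we obtain $C_p^{1/p}=O(p)$. This order is tight for our procedure, and on weighted data no rounding method can beat the order $p/\log p$. For K-means, the procedure rounds the SDP relaxation, the LP relaxation and a weaker quadratic relaxation within absolute constant factors. The constants are large, and we do not improve the best known approximation ratio for K-means.

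## 1 Introduction

Given points $\mathbf s_1,\dots,\mathbf s_n$ in a Euclidean space and an integer $1\le k\le n$, minimum sum-of-squares clustering (MSSC) asks for $k$ centers minimizing $\sum_j\min_i\|\mathbf s_j-\mathbf c_i\|^2$. Let $W$ be the matrix with rows $\mathbf s_j$, and let $e$ be the all-one vector. Peng and Xia [18] proved that MSSC is equivalent to the 0-1 SDP

$$\min\ \mathrm{Tr}\big(WW^T(I-Z)\big):\quad Ze=e,\ \ \mathrm{Tr}(Z)=k,\ \ Z\ge0,\ \ Z=Z^T=Z^2. \tag{1}$$

Its feasible points correspond to partitions into $k$ clusters: $Z_{ij}=1/|S|$ if $i,j$ lie in the same cluster $S$, and $Z_{ij}=0$ otherwise. For every symmetric $Z$ with $Ze=e$,

$$\mathrm{Tr}\big(WW^T(I-Z)\big)=\tfrac12\sum_{i,j}Z_{ij}\|\mathbf s_i-\mathbf s_j\|^2. \tag{2}$$

Their *SDP relaxation* replaces $Z^2=Z$ by $Z\succeq0$. Their *LP relaxation* replaces it by $Z_{ij}\le Z_{ii}$ and $Z_{ij}+Z_{il}\le Z_{ii}+Z_{jl}$. To recover a clustering, they proposed to select $k$ rows of $ZW$ and run K-means from there. They left open how well the relaxations approximate (1), and how to round them without K-means.

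Much of the later work on the SDP relaxation concerns well-separated data. Exact recovery is proved in [5, 14], and subgaussian mixtures are treated in [16] by clustering the rows of $ZW$. Peng and Wei [17] obtained a 2-approximation for fixed $k$ by solving a projected instance exactly. The LP relaxation strengthens the standard facility location LP, so methods such as [12] bound its gap. Those methods make essential use of the distances. The best published ratio we know for MSSC is $3+\ln2+\varepsilon$ [3], obtained by dual fitting.

Our starting point is that the matrices $0\preceq Z\preceq I$ are exactly the symmetric kernels of determinantal point processes [11]. If $Z$ is feasible for (1), its process picks one uniformly random point from each cluster, at twice the cost of the clustering in expectation. We prove that a bound of this kind survives relaxation. More precisely, from $Z$ alone we sample a set $T$ of exactly $k$ indices such that

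$$\mathbb E\sum_j d(j,T)^p\le C_p\sum_{i,j}|Z_{ij}|\,d_{ij}^p \tag{3}$$

for every metric $d$ and every $p\ge1$. The only assumptions are $0\preceq Z\preceq I$, $Ze=e$ and $\mathrm{Tr}(Z)=k$. One distribution thus serves all metrics, kernel spaces and exponents.

Determinantal processes have been used in clustering as seeding heuristics [1, 13] and to build coresets [6, 19]. The closest result to (3) that we know concerns $Z=(I+L)^{-1}$, where $L$ is a graph Laplacian. The process is then the set of roots of a random spanning forest, and $j$ has root $i$ with probability $Z_{ij}$; see [4]. This gives (3) with constant one and a random number of centers. Solutions of the relaxations are usually not of this form, and our proof is different.

The paper is organized as follows. Section 2 describes the rounding procedure. Section 3 proves a weighted form of (3), together with lower bounds. Section 4 applies it to the relaxations of (1) and to other clustering models. Section 5 concludes.

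## 2 Sampling from a Relaxed 0-1 SDP

In this section we describe the procedure and bound the probability that it misses a given set.

We allow weights $\mu_1,\dots,\mu_n>0$, and put $u_i=\sqrt{\mu_i}$ and $\mu(B)=\sum_{i\in B}\mu_i$. A real symmetric matrix $Z$ is *admissible* if

$$0\preceq Z\preceq I,\qquad Zu=u,\qquad \mathrm{Tr}(Z)=k.$$

If $Z\ge0$ entrywise and $Zu=u$, then $Z$ has spectral radius one by the Perron–Frobenius theorem. Hence every feasible point of the SDP relaxation is admissible with $u=e$.

For $B\subseteq[n]=\{1,\dots,n\}$, let $Z_B$ be the principal submatrix on $B$, and put

$$z(B)=\mathrm{Tr}(Z_B),\qquad h(B)=\det(I-Z_B).$$

We have $0\le h(B)\le e^{-z(B)}$ and $h([n])=0$. Fischer's inequality gives $h(B\cup B')\le h(B)h(B')$ for disjoint $B,B'$. In particular, $h$ is nonincreasing under inclusion.

**Determinantal Rounding Procedure**

**Step 1:** Compute an orthonormal eigendecomposition $Z=\sum_a\gamma_av_av_a^T$.

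**Step 2:** While two eigenvalues $\gamma_a,\gamma_b$ lie in $(0,1)$, choose any such pair and replace it by $\gamma_a+t,\gamma_b-t$. Here $t$ is a random endpoint of the interval of values keeping both numbers in $[0,1]$, with $\mathbb Et=0$. Call the final matrix $P$.

**Step 3:** Start with $T=\emptyset$ and repeat $k$ times: choose $i$ with probability $P_{ii}/\mathrm{Tr}(P)$, add it to $T$, and replace $P$ by $P-P_{\cdot i}P_{i\cdot}/P_{ii}$.

Step 2 is pipage rounding [2], applied to the spectrum. Its use with concave estimators follows [10]. Step 3 is the sampler of [11].

We first record a technical fact.

**Lemma 2.1** *If $A\succeq0$ and $x,y$ are vectors, then $t\mapsto\det(A-txx^T+tyy^T)$ is concave.*

**Proof:** If $A$ is invertible, the function equals

$$\det(A)\big[(1-t\,x^TA^{-1}x)(1+t\,y^TA^{-1}y)+t^2(x^TA^{-1}y)^2\big].$$

The coefficient of $t^2$ is nonpositive by Cauchy–Schwarz. The singular case follows by continuity. ∎

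**Theorem 2.2** *For admissible $Z$, the procedure returns exactly $k$ indices, and $\Pr(T\cap B=\emptyset)\le h(B)$ for every $B\subseteq[n]$.*

**Proof:** Each pass of Step 2 preserves the trace and makes another eigenvalue integral. The trace is an integer, so a single fractional eigenvalue cannot remain. Thus Step 2 ends with $P=UU^T$, where $U$ has $k$ orthonormal columns.

Each update in Step 3 is a step of Cholesky elimination. It produces a projection of rank one less, whose $i$-th row vanishes. The product of the $k$ pivots is the corresponding principal minor of $P$. So each ordering of a $k$-set $A$ has probability $\det(P_A)/k!$.

Write $U_A$ for the rows of $U$ indexed by $A$. By the Cauchy–Binet formula,

$$\Pr(T\cap B=\emptyset\mid P)=\sum_{|A|=k,\ A\cap B=\emptyset}\det(U_A)^2=\det(I-U_B^TU_B)=\det(I-P_B).$$

By Lemma 2.1 and Jensen's inequality, no pass of Step 2 increases the expectation of this determinant. ∎

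Now let $d$ be a metric on $[n]$, where distinct indices may have distance zero. Let $B(j,r)$ denote a closed ball. Theorem 2.2 gives

$$\mathbb E\sum_j\mu_j\,d(j,T)^p\ \le\ F_p(Z):=\sum_j\mu_j\int_0^\infty pr^{p-1}h(B(j,r))\,dr. \tag{4}$$

If $d$ and $p$ are known, a set of cost at most $F_p(Z)$ can also be found deterministically, as for volume sampling [8]. Indeed, $F_p$ is a nonnegative combination of at most $n^2$ determinants. In Step 2, take the endpoint with the smaller value of $F_p$. In Step 3, take an index with positive pivot that minimizes the conditional expected cost. That expectation is given by (4) for the updated $P$, omitting the balls that already meet $T$.

## 3 Analysis of the Rounding Procedure

Fix an admissible $Z$, a metric $d$ and $p\ge1$. Define

$$a_{ij}=u_iu_j|Z_{ij}|,\qquad \|g\|_p=\Big(\sum_{i,j}a_{ij}|g_{ij}|^p\Big)^{1/p},$$

where sums run over all ordered pairs, including $i=j$. Since $Zu=u$,

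$$\mu_j\le\sum_ia_{ij},\quad\text{with equality if } Z\ge0. \tag{5}$$

Our aim is to bound $F_p(Z)$ by a multiple of $\|d\|_p^p$. A ball is unlikely to be missed if it has large trace, or if it contains a set that is weakly attached to its complement. We combine these two effects.

### 3.1 Holes and Chains

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Z_B$. Put

$$h'(B)=\prod_{i\ge2}(1-\lambda_i),\qquad \mathrm{cut}(H)=\sum_{i\in H,\ j\notin H}a_{ij}.$$

**Lemma 3.1** *If $\emptyset\ne H\subseteq B$, then $h(B)\le h'(B)\,\mathrm{cut}(H)/\mu(H)$.*

**Proof:** Let $v$ agree with $u$ on $H$ and vanish elsewhere. Then $v^Tv=v^TZu=\mu(H)$, so

$$v^T(I-Z)v=v^TZ(u-v)\le\mathrm{cut}(H).$$

As $v$ is supported in $B$, we get $1-\lambda_1\le\mathrm{cut}(H)/\mu(H)$. ∎

A *radius function* is a vector $\rho\ge0$ with $|\rho_i-\rho_j|\le d_{ij}$. Its *basic balls* are the sets $B(i,\rho_i)$. Put

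$$\ell_{ij}=d_{ij}+\min(\rho_i,\rho_j)\ \ge\ \max(d_{ij},\rho_i,\rho_j).$$

For $\delta>0$, join distinct $i,j$ when $\ell_{ij}\le\delta$, and let $H_\delta(j)$ be the connected component of $j$. This hierarchy is a variant of robust single linkage [7]. We use it only in the analysis.

**Lemma 3.2** *If $r>0$ and $H_\delta(j)\not\subseteq B(j,r)$, then $B(j,r)$ contains $\lfloor(r/\delta+2)/3\rfloor$ pairwise disjoint basic balls.*

**Proof:** Take a path from $j$ that leaves $B(j,r)$. Its steps have length at most $\delta$, and each vertex $x$ on it has $\rho_x\le\delta$.

For each integer $t\ge0$ with $(3t+1)\delta\le r$, let $x_t$ be the first vertex with $d(j,x_t)>(3t-1)\delta$. Then $d(j,x_t)\le3t\delta$. So all points of the basic ball at $x_t$ have their distance from $j$ in $((3t-2)\delta,(3t+1)\delta]$. These intervals are disjoint, and there are $\lfloor(r/\delta+2)/3\rfloor$ of them. ∎

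**Lemma 3.3** *Let $\nu$ be an unbounded random variable with nonnegative integer values. Suppose that $h'(B)\le\Pr(\nu\ge N)$ whenever $B$ contains $N$ pairwise disjoint basic balls. Then*

$$F_p(Z)\le\mathbb E(3\nu+1)^p\cdot\|\ell\|_p^p.$$

**Proof:** Put $\xi=3\nu+1$ and $\eta_j(\delta)=\mathrm{cut}(H_\delta(j))/\mu(H_\delta(j))$. We claim that for $r>0$,

$$h(B(j,r))\le\mathbb E\,\eta_j(r/\xi). \tag{6}$$

Write $B=B(j,r)$. We may assume $B\ne[n]$. Let $\delta_*$ be the least $\delta$ with $H_\delta(j)\not\subseteq B$. It is positive, because a path leaving $B$ has a step of positive length. By Lemma 3.2,

$$h'(B)\le\Pr\big(\nu\ge\lfloor(r/\delta_*+2)/3\rfloor\big)=\Pr(r/\xi<\delta_*)=:\pi,$$

and $\pi>0$. On the event $r/\xi<\delta_*$, the component $H_{r/\xi}(j)$ lies in $B$. Lemma 3.1 then gives $h(B)\le\pi\,\eta_j(r/\xi)$. Integrating over this event and dividing by $\pi$ proves (6).

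Any two indices in different components have $\ell_{ij}>\delta$. Summing over the components $H$ therefore gives

$$\sum_j\mu_j\eta_j(\delta)=\sum_H\mathrm{cut}(H)\le\sum_{i,j:\ \ell_{ij}>\delta}a_{ij}.$$

Together with (6), this yields

$$\sum_j\mu_jh(B(j,r))\le\sum_{i,j}a_{ij}\Pr(\xi\ell_{ij}>r).$$

Multiply by $pr^{p-1}$ and integrate over $r$. ∎

### 3.2 Two Choices of Radii

It remains to choose radii for which both factors in Lemma 3.3 are bounded.

#### 3.2.1 Matrices with entries of either sign

As in filtering [15], we first take balls of fractional mass one half:

$$\rho_j=\min\{r\ge0:\ z(B(j,r))\ge1/2\}. \tag{7}$$

This is a radius function, since $B(j,r)\subseteq B(i,r+d_{ij})$.

**Lemma 3.4** *For the radii (7), we have $\|\ell\|_p\le4p\|d\|_p$ and $\|\ell\|_2^2\le\frac{57}8\|d\|_2^2$.*

**Proof:** Put $m_{ij}=\min(\rho_i,\rho_j)$. Call a pair *short* if $d_{ij}<m_{ij}$, and *long* otherwise. Since $|Z_{ij}|\le\sqrt{Z_{ii}Z_{jj}}$,

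$$a_{ij}(\rho_i\rho_j)^{p/2}\le\tfrac12\big(Z_{ii}\mu_j\rho_j^p+Z_{jj}\mu_i\rho_i^p\big).$$

The set $\{i:d_{ij}<\rho_j\}$ has trace less than $1/2$. Summing over short pairs and using (5), we obtain

$$\sum_{\rm short}a_{ij}(\rho_i\rho_j)^{p/2}\le\tfrac12\sum_j\mu_j\rho_j^p\le\tfrac12\sum_{i,j}a_{ij}\rho_j^p. \tag{8}$$

In particular, $\|m\mathbf 1_{\rm short}\|_p\le2^{-1/p}\|\ell\|_p$. Also $\ell\le m\mathbf 1_{\rm short}+2d$. Hence $(1-2^{-1/p})\|\ell\|_p\le2\|d\|_p$. The first claim follows from $1-2^{-1/p}\ge1/(2p)$.

For $p=2$, let $Q$ be the left side of (8). Let $E_s$ and $E_l$ be the sums of $a_{ij}d_{ij}^2$ over short and long pairs. The quantity $(\rho_i^2+\rho_j^2)/2$ is at most $\rho_i\rho_j+d_{ij}^2/2$ on short pairs, and at most $5d_{ij}^2/2$ on long pairs. By (8) and symmetry,

$$2Q\le Q+\tfrac12E_s+\tfrac52E_l.$$

Finally, $\ell_{ij}^2\le\frac54\rho_i\rho_j+5d_{ij}^2$ on short pairs and $\ell_{ij}^2\le4d_{ij}^2$ on long pairs. Thus

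$$\|\ell\|_2^2\le\tfrac54Q+5E_s+4E_l\le\tfrac{45}8E_s+\tfrac{57}8E_l.\qquad∎$$

#### 3.2.2 Nonnegative matrices

For the sharp dependence on $p$ we use the radii

$$R_j=\min\{r\ge0:\ h(B(j,r))\le e^{-p}\}. \tag{9}$$

They form a radius function because $h$ is monotone. On a ball at $j$ of radius below $R_j$, the matrix has only $O(p)$ large eigenvalues. We remove them with a polynomial of degree $O(p)$.

**Lemma 3.5** *There is an absolute constant $c$ such that, if $Z\ge0$, then $\sum_j\mu_jR_j^p\le(cp)^p\|d\|_p^p$.*

**Proof:** Fix $r>0$ and put $\delta=r/(16p)$. Define

$$M(r)=\mu(\{j:R_j>r\}),\qquad \Lambda(\delta)=\sum_{i,l:\ d_{il}>\delta}a_{il},\qquad b_i=\sum_{l:\ d_{il}>\delta}Z_{il}u_l.$$

Since $0\le b_i\le u_i$, we have $\sum_ib_i^2\le\Lambda(\delta)$.

Take $j$ with $R_j>2r$ and let $B=B(j,r)$. Then $h(B)>e^{-p}$, so $z(B)<p$ and $\lambda_1(Z_B)<1-e^{-p}$. Obtain $Y$ from $Z_B$ by setting the entries with $d_{il}>\delta$ to zero.

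We have $0\le Y\le Z_B$ entrywise. Hence the operator norm, the trace and the determinant satisfy

$$\|Y\|<1-e^{-p},\qquad \mathrm{Tr}(Y^2)<p,\qquad \det(I-Y)>e^{-p}.$$

The last inequality uses $-\log\det(I-Y)=\sum_{s\ge1}\mathrm{Tr}(Y^s)/s$.

Call an eigenvalue $\lambda$ of $Y$ *large* if $|\lambda|>1/2$. Counted with multiplicity, there are at most $4p$ large eigenvalues, and their sum is at most $2p$. Since $\mathrm{Tr}(Y)\ge0$, the remaining eigenvalues sum to at least $-2p$. The product of $1-\lambda$ over the remaining eigenvalues is thus at most $e^{2p}$, and so $\prod_{\rm large}(1-\lambda)\ge e^{-3p}$.

Define the polynomials

$$q(x)=x^{\lceil10p\rceil}\prod_{\lambda\ \rm large}\frac{x-\lambda}{1-\lambda},\qquad w(x)=\frac{1-q(x)}{1-x}.$$

Then $\deg q\le15p$, and

$$\|q(Y)\|\le2^{-10p}(3/2)^{4p}e^{3p}\le8^{-p},\qquad \|w(Y)\|\le2e^p.$$

We apply the identity

$$I=Yq(Y)+\big(I+Yw(Y)\big)(I-Y)$$

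to $u_B$. Row $j$ of $I+Yw(Y)$ is supported within distance $15p\delta\le r-\delta$ of $j$. At every such index $i$, we have $((I-Y)u_B)_i=b_i$. Consequently,

$$u_j=(Yq(Y)u_B)_j+b_j+(Yw(Y)b_B)_j.$$

Row $j$ of $Y$ has squared norm at most $(Z^2)_{jj}\le Z_{jj}$. By Cauchy–Schwarz,

$$\mu_j\le3b_j^2+3Z_{jj}\sum_{i\in B(j,r)}\big(64^{-p}\mu_i+4e^{2p}b_i^2\big). \tag{10}$$

Now sum (10) over all $j$ with $R_j>2r$. Every $i$ that occurs in an inner sum has $R_i>r$. For a fixed $i$, the indices $j$ for which it occurs lie in $B(j_0,2r)$, where $j_0$ is any one of them. That ball has trace less than $p$. Therefore

$$M(2r)\le3p\,64^{-p}M(r)+15p\,e^{2p}\Lambda\big(r/(16p)\big).$$

Put $J=\sum_j\mu_jR_j^p$. Multiplying by $2^ppr^{p-1}$ and integrating gives

$$J\le3p\,32^{-p}J+15p\,(32e^2p)^p\|d\|_p^p.$$

The lemma follows, since $3p\,32^{-p}\le1/2$ and $30p\le30^p$. ∎

### 3.3 The Rounding Theorem

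We can now prove the main result.

**Theorem 3.6** *Let $Z$ be admissible and let $T$ be the output of the procedure. For every metric $d$ on $[n]$ and every $p\ge1$,*

$$\mathbb E\sum_j\mu_j\,d(j,T)^p\le F_p(Z)\le C_p\sum_{i,j}\sqrt{\mu_i\mu_j}\,|Z_{ij}|\,d_{ij}^p.$$

*One may take $C_p=(52p^2)^p$ for all $p$, and $C_2=1250$. If $Z\ge0$, one may take $C_p=(Cp)^p$ with an absolute constant $C$.*

**Proof:** The first inequality is (4). Let $X$ be exponential with mean one, so that $(\mathbb EX^p)^{1/p}\le p$.

First use the radii (7). If $B$ contains $N$ disjoint basic balls, then

$$h'(B)\le\min(1,e^{1-z(B)})\le\min(1,e^{1-N/2}).$$

So Lemma 3.3 applies with $\nu=2+\lfloor2X\rfloor$, and $\mathbb E(3\nu+1)^p\le(7+6p)^p\le(13p)^p$. With Lemma 3.4 this gives $C_p=(52p^2)^p$.

The geometric variable $\lfloor2X\rfloor$ has mean below $1.542$ and variance below $3.92$. Hence $\mathbb E(3\nu+1)^2<171$, and $171\cdot57/8<1250$.

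Now suppose $Z\ge0$ and use the radii (9). By [11], there is a random set $\mathcal X$, the determinantal process with kernel $Z$, with the following property. For every $B$, the number $|\mathcal X\cap B|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $Z_B$. In particular,

$$\Pr(\mathcal X\cap B=\emptyset)=h(B),\qquad h'(B)\le\Pr(|\mathcal X\cap B|\le1).$$

Suppose $B$ contains $N\ge1$ disjoint basic balls. If $|\mathcal X\cap B|\le1$, then $\mathcal X$ misses some $N-1$ of them. By the union bound and Fischer's inequality,

$$h'(B)\le Ne^{-p(N-1)}\le(2e^{-p})^{N-1}\le e^{-0.3p(N-1)}.$$

So Lemma 3.3 applies with $\nu=1+\lfloor X/(0.3p)\rfloor$, for which $\mathbb E(3\nu+1)^p\le14^p$. By (5) and Lemma 3.5, $\|\ell\|_p\le(1+cp)\|d\|_p$. This proves the last claim. ∎

The growth in $p$ cannot be avoided.

**Theorem 3.7** *There is an absolute constant $c'>0$ such that the following hold for every $p\ge3$.*

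*(a) For some admissible $Z\ge0$ with unit weights, some metric, and some choice of eigenbasis and pairs in Steps 1 and 2, the expected cost of $T$ is at least $(c'p)^p\|d\|_p^p>0$.*

*(b) For some weighted points on a line and some admissible $Z\ge0$ with $k=2$, every choice of two centers costs at least $(c'p/\ln p)^p\|d\|_p^p>0$.*

**Proof:** (a) Take two disjoint cycles of even length $m>4p+1$, with adjacency matrix $A$. Use the path metric within each cycle and distance $m$ between the cycles. Let $Z=(2I+A)/4$, so that $k=m$ and $\|d\|_p^p=m$.

On each cycle the spectrum of $Z$ is invariant under $\gamma\mapsto1-\gamma$. Pair each fractional eigenvalue $\gamma$ of the first cycle with an eigenvalue $1-\gamma$ of the second. The eigenvalues of one cycle are then rounded independently.

Since $\det(I-P_B)$ is affine in each eigenvalue, an arc $B$ of $s<m$ vertices is missed with probability exactly $h(B)=(s+1)4^{-s}$. Taking $s=2\lceil p\rceil+1\le5p$ gives $\mathbb E\,d(j,T)^p\ge p^p4^{-5p}$ for every $j$.

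(b) Take the points $-L,\dots,L$, where $L=\lceil p/\ln p\rceil$. Let $K\succeq0$ be the signless Laplacian (degree matrix plus adjacency matrix) of the path through them. Define $u_{-t}=u_t$ by

$$u_L=1,\qquad u_{L-1}=8L-1,\qquad u_{t-1}=(8L-2)u_t-u_{t+1}\quad(1\le t<L).$$

These numbers increase towards the origin and lie in $[1,(8L)^L]$. The vector $Ku/(8L)$ agrees with $u$ except at $0$, where its entry lies in $[0,u_0]$.

Add a suitable $\beta\in[0,1]$ to the $(0,0)$ entry of $K/(8L)$. We obtain a nonnegative positive semidefinite matrix that fixes $u$ and has trace at most $3/2$. A convex combination $Z$ of this matrix and $I$ has trace $2$, and is admissible for $\mu_t=u_t^2$.

Only neighboring points are joined by $Z$, so

$$\|d\|_p^p\le\sum_t\mu_t\le(2L+1)(8L)^{2L}=e^{O(p)}.$$

Any two centers leave one of $-L,0,L$ at distance at least $L/2$, and thus cost at least $(L/2)^p$. ∎

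## 4 Relations to MSSC and Other Clustering Models

We now return to (1), with unit weights. The next theorem gives a rule for selecting the $k$ rows of $ZW$ in the rounding scheme of [18].

**Theorem 4.1** *Let $Z$ be feasible for the SDP relaxation, let $T$ be sampled from $Z$, and put*

$$v=\mathrm{Tr}\big(WW^T(I-Z)\big),\qquad \epsilon=\mathrm{Tr}\big(WW^T(Z-Z^2)\big).$$

*(a) The rows of $W$ indexed by $T$ have expected MSSC cost at most $2500\,v$.*

*(b) The rows of $ZW$ indexed by $T$ have expected MSSC cost at most $(\sqrt{v-\epsilon}+50\sqrt\epsilon)^2$.*

*(c) Some convex combination $\bar Z$ of feasible points of (1) satisfies $I-\bar Z\preceq2500\,(I-Z)$.*

**Proof:** Part (a) is Theorem 3.6 combined with (2).

For (b), the law of $T$ does not depend on the data, so (a) also applies to the data matrix $V=ZW$. We have

$$\mathrm{Tr}\big(VV^T(I-Z)\big)=\mathrm{Tr}\big(WW^TZ^2(I-Z)\big)\le\epsilon,\qquad \|W-V\|_F^2=v-\epsilon.$$

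The triangle inequality and Minkowski's inequality give the claim.

For (c), let $\mathcal P$ be the convex hull of the feasible set of (1). Any $G\succeq0$ can be written as $WW^T$. Assign each point to a nearest center from (a), keeping each center in its own cluster. This shows that

$$\min_{\bar Z\in\mathcal P}\mathrm{Tr}\big(G\,[(I-\bar Z)-2500(I-Z)]\big)\le0.$$

Apply the minimax theorem to $\mathcal P$ and $\{G\succeq0:\mathrm{Tr}(G)=1\}$. ∎

The ratio in (b) tends to one as $\epsilon/v\to0$, uniformly in $n$, $k$ and the dimension. It is therefore enough that $Z^2=Z$ nearly holds on the data.

We next show that no SDP has to be solved. Consider the quadratic relaxation

$$\min\ \mathrm{Tr}\big(WW^T(I-Z)\big):\quad Ze=e,\ \ Z=Z^T\ge0,\ \ \mathrm{Tr}(Z^2)\le k. \tag{11}$$

**Theorem 4.2** *Every feasible point of the SDP relaxation or the LP relaxation is feasible for (11). Given $Z$ feasible for (11), choose $t\in[0,1]$ so that $Z'=(1-t)Z^2+tI$ has trace $k$. The $k$ data points sampled from $Z'$ have expected MSSC cost at most $5000\,\mathrm{Tr}(WW^T(I-Z))$.*

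**Proof:** For the SDP relaxation, $Z^2\preceq Z$. For the LP relaxation, $\sum_{i,j}Z_{ij}^2\le\sum_iZ_{ii}\sum_jZ_{ij}=k$.

The matrix $Z'$ is feasible for the SDP relaxation, and

$$I-Z'\preceq I-Z^2=2(I-Z)-(I-Z)^2\preceq2(I-Z).$$

Now apply Theorem 4.1(a). ∎

Problem (11) is closely related to the normalization that Zass and Shashua [20] proposed for spectral clustering. For $\lambda>0$, let $Z(\lambda)$ be the doubly stochastic matrix nearest to $WW^T/\lambda$ in Frobenius norm. It minimizes $\frac\lambda2\|Z\|_F^2-\mathrm{Tr}(WW^TZ)$, so it solves (11) whenever $\|Z(\lambda)\|_F^2=k$. Its entries have the form $\max(0,\alpha_i+\alpha_j+\mathbf s_i^T\mathbf s_j/\lambda)$, with only $n$ unknowns $\alpha_i$.

Theorem 3.6 also covers $k$-median and its $p$-th power variants in any finite metric. Given $k$ centers and their clusters, put $Z_{ij}=u_iu_j/\mu(S)$ within each cluster $S$, and zero elsewhere. This matrix is admissible. By the triangle inequality, $\sum u_iu_j|Z_{ij}|d_{ij}^p$ is at most $2^p$ times the cost of the centers. Minimizing this convex function over admissible matrices and then sampling gives expected cost at most $2^pC_p$ times the optimum.

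Taking distances in a kernel space gives the same conclusion for weighted kernel K-means. With $\mu$ the degree vector, $Zu=u$ is the constraint in the normalized cut model of [18]. That objective differs from the weighted kernel K-means objective by an additive constant [9], so we claim no multiplicative bound for the cut value.

## 5 Conclusions

We have shown that a relaxed solution of the 0-1 SDP determines, by itself, a distribution on sets of exactly $k$ centers that is good in every metric. This gives a rounding procedure of the kind sought in [18], for both their SDP and their LP relaxation.

Several questions remain open. The first is the true constant in Theorem 4.1(a). It is at least $2$, as integral solutions show, and we expect it to be far below $2500$. The second is whether $C_p^{1/p}=O(p)$ also holds for matrices with entries of either sign. The last is whether (11) can be solved and sampled in nearly linear time.
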